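# Tseng's Forward–Backward–Forward Method for Strongly Monotone Quasi-Variational Inequalities: One Step Size for the Whole Range l < μ/L

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider quasi-variational inequalities in a real Hilbert space. The operator is $\mu$-strongly monotone and $L$-Lipschitz continuous, and the projection onto the closed convex constraint set is $l$-Lipschitz continuous with respect to the state. We prove that there is an absolute constant $c_0>0$ such that Tseng's forward–backward–forward algorithm and its dynamical system converge for every $l<\mu/L$ and every step size $0<\alpha\le c_0/L$. The convergence is exponential, with exponent at least a constant multiple of $\alpha(\mu-lL)$. Thus the method reaches the sharp uniqueness threshold with one projection per iteration and without knowledge of $\mu$ or $l$. For $L\ge2\mu$, the order of the exponent cannot be improved for this method. The constant $c_0$ is not computed, and examples show that it is smaller than $1$. We also give an explicit sufficient condition for convergence that applies to step sizes below $1/L$ and to variable relaxation parameters.

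**Keywords:** quasi-variational inequalities; forward–backward–forward method; dynamical system; moving set; linear convergence

**MSC:** 47J20; 49J40; 65K15; 90C33

## 1. Introduction

Let $E$ be a real Hilbert space with scalar product $u\cdot v$ and norm $|u|$, and let $F:E\to E$. A variational inequality (VI) asks for a point $x^*$ of a closed convex set at which $-F(x^*)$ is an outward normal. In generalized Nash games and implicit obstacle problems, the set itself depends on the unknown. One then has a quasi-variational inequality (QVI): find $x^*\in C(x^*)$ with

$$F(x^*)\cdot(z-x^*)\ge0\qquad\forall z\in C(x^*).\tag{1}$$

The standard hypotheses are that $F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and that

$$|P_{C(x)}z-P_{C(x')}z|\le l|x-x'|\qquad\forall x,x',z\in E.\tag{2}$$

The main example is the moving set $C(x)=c(x)+C_0$ with an $l$-Lipschitz map $c$.

Noor and Oettli [1] obtained unique solvability for $l<1-\sqrt{1-\mu^2/L^2}$, and this condition is still used in the analysis of projection methods [2]. Nesterov and Scrimali [3] weakened it to $l<\mu/L$, which is sharp (see Wachsmuth [4]). Their algorithm has two levels and uses $\mu$, $L$ and $l$. With $\mathcal K=L/(\mu-lL)$, its bound on the number of projections for accuracy $\varepsilon$ has a leading term of order $\mathcal K\log(2\mathcal K)\log(1/\varepsilon)$. Other approaches to moving sets use sweeping processes and the inverse of $I-c$ [5], or solve a VI at each iteration [6].

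Tseng's forward–backward–forward (FBF) method [7], whose continuous version was studied in [8,9], needs one projection per iteration. For (1), it iterates the map

$$\Phi(x)=y+\alpha\big(F(x)-F(y)\big),\qquad y=P_{C(x)}\big(x-\alpha F(x)\big).\tag{3}$$

The closest earlier work is that of Mijajlović, Zajmović and Jaćimović [10]; the same scheme is also considered by Altangerel [11]. For moving sets, Theorems 1 and 2 of [10] give the error factors $e^{-(1-\rho_0^2)t/2}$ for the flow and $\rho_0^k$ for the algorithm, where

$$\rho_0^2=1+l+\frac{\alpha l^2(L+\mu)}2-\frac{\alpha L\mu}{L+\mu}.\tag{4}$$

These factors decay only if $l<\alpha L\mu/(L+\mu)$. This excludes small steps, and, with the upper bounds on $\alpha$ in [10], it excludes a large part of the range $l<\mu/L$. The proofs also use the inequality

$$|F(x)-F(y)|^2+\mu L|x-y|^2\le(L+\mu)\,(F(x)-F(y))\cdot(x-y),\tag{5}$$

which holds for gradients but not for all strongly monotone Lipschitz operators (Section 5).

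We prove that the unmodified method converges for all $l<\mu/L$ and all $0<\alpha\le c_0/L$, where $c_0$ is a small absolute constant. We need neither (5) nor the moving set structure, only (2). With $\alpha=c_0/L$, relative accuracy $\varepsilon$ is reached after $O(\mathcal K\log(2\mathcal K/\varepsilon))$ projections. Compared with [3], there is no inner loop, no multiplicative logarithm, and no need to know $\mu$ or $l$. We know of no earlier guarantee on this whole range for a method whose parameters depend on $L$ alone.

The proof estimates the velocity along a whole trajectory. Two devices come from control theory. Step 2 below adapts the Zames–Falb multipliers [12] to state-dependent sets, and Step 6 is a homotopy in the manner of Megretski and Rantzer [13]. For their use in optimization, see [14]. They are combined with a three-point estimate (Lemma 3) that controls the second forward step.

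### Outline of the Paper

Section 2 contains the assumptions and four lemmas. Section 3 treats the dynamical system by means of an estimate that is uniform over its Euler discretizations. Section 4 deduces the result for the algorithm. Section 5 gives examples on sharpness, and Section 6 concludes.

## 2. Preliminaries

**Assumption 1.** *The operator $F:E\to E$ is $L$-Lipschitz continuous and $\mu$-strongly monotone, with $\mu>0$.*

**Assumption 2.** *The sets $C(x)$ are nonempty, closed and convex, and (2) holds with $0\le l<\mu/L$.*

Moving sets satisfy (2), because $P_{c+C_0}z=z-(I-P_{C_0})(z-c)$ and $I-P_{C_0}$ is nonexpansive. Let $\sigma_x$ denote the support function of $C(x)$.

**Lemma 1.** *Under Assumption 2, all the functions $\sigma_x$ have the same domain, and on it $\sigma_x-\sigma_{x'}$ is $l|x-x'|$-Lipschitz. If $n$ is normal to $C(x)$ at $y$ and $n'$ is normal to $C(x')$ at $y'$, then*

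$$(n-n')\cdot(y-y')\ge-l|x-x'|\,|n-n'|.\tag{6}$$

**Proof.** The function $\psi_x(z)=\sup_{y\in C(x)}(z\cdot y-|y|^2/2)$ has gradient $P_{C(x)}$, so $\psi_x-\psi_{x'}$ is $l|x-x'|$-Lipschitz. Since $\psi_x(tn)/t\uparrow\sigma_x(n)$ as $t\to\infty$, the first claim follows. The left side of (6) is at least $(\sigma_x-\sigma_{x'})(n)-(\sigma_x-\sigma_{x'})(n')$, which gives the second. □

By (6), the solution of the VI on $C(x)$ is an $(lL/\mu)$-Lipschitz function of $x$. Hence (1) has a unique solution $x^*$, as in [3]. The map $\Phi$ is Lipschitz continuous and fixes $x^*$.

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $0<\alpha<1/L$. Put $p=1-\alpha^2L^2$, $s=2\alpha\mu$ and $\theta=s/(p+s)$. Let $\chi$ be the least Lipschitz constant of $\theta I-\alpha F$, so that $\chi^2\le\theta^2-\theta s+\alpha^2L^2$. Then $|\Phi(x)-x^*|\le\rho|x-x^*|$, where*

$$\rho^2=1-p\theta+2l\chi+\frac{l^2}{p+s}.\tag{7}$$

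**Proof.** Put $e=x-x^*$, $r=x-y$ and $v=x-\Phi(x)$. The normals $n=x-\alpha F(x)-y$ and $n^*=-\alpha F(x^*)$ satisfy

$$n-n^*=v-\alpha(F(y)-F(x^*))=r-\alpha(F(x)-F(x^*)).$$

Therefore (6) gives

$$v\cdot(e-r)\ge\alpha\mu|e-r|^2-l|e|\big(|r-\theta e|+\chi|e|\big).$$

Now use $|v-r|\le\alpha L|r|$ and the identities

$$|e-v|^2=|e|^2-2v\cdot(e-r)+|v-r|^2-|r|^2,$$
$$p|r|^2+s|e-r|^2=p\theta|e|^2+(p+s)|r-\theta e|^2,$$

and maximize over $|r-\theta e|$. □

Extend the scalar product *bilinearly* to $E+iE$, and set $|u+iw|^2=|u|^2+|w|^2$. For $z=u+iw$ put

$$Q(z)=\operatorname{Re}(z\cdot z)+\operatorname{Im}(z\cdot z)=|u|^2-|w|^2+2u\cdot w.$$

The next lemma concerns a monotone nonexpansive map that acts on a chord almost as a quarter turn. It shows that the map is then almost determined near the midpoint, in the plane of the turn.

**Lemma 3.** *Let $J:E\to E$ be monotone and nonexpansive, and write $\hat x=x+iJx$. Let $x,x',y\in E$, let $\zeta=(\hat x'-\hat x)/2$, and let $\lambda\in\mathbb C$ satisfy $|\lambda|_1:=|\operatorname{Re}\lambda|+|\operatorname{Im}\lambda|\le1$. Define $s,t\in E$ by*

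$$s+it=\hat y-\tfrac12(\hat x+\hat x')-\lambda\zeta.$$

*Then $Q(\zeta)\ge0$ and $|t|\le3|s|+2\sqrt{Q(\zeta)}$.*

**Proof.** Put $v=\hat y-(\hat x+\hat x')/2$. The scalar squares of $\zeta$, $v+\zeta$ and $v-\zeta$ have nonnegative real and imaginary parts. Hence $|\zeta\cdot\zeta|_1=Q(\zeta)$ and $2|v\cdot\zeta|_1\le Q(v)+Q(\zeta)$. Since $|\cdot|_1$ is submultiplicative,

$$2|s|^2-|t-s|^2=Q(v-\lambda\zeta)\ge Q(v)-2|v\cdot\zeta|_1-|\zeta\cdot\zeta|_1\ge-2Q(\zeta).$$

The bound on $|t|$ follows. □

Finally, fix $0<h\le1$ and $T\ge1$, and put $\beta=T/(T+h)$ and $T_1=T(T+h)$. For sequences indexed by $\mathbb Z$, let $\langle Z,Z'\rangle=h\sum_kZ_k\cdot Z'_k$ and $\|Z\|^2=h\sum_k|Z_k|^2$. Define

$$\partial z_k=\frac{z_{k+1}-z_k}h,\qquad\nabla z_k=\frac{z_k-z_{k-1}}h,\qquad\mathcal Lz_k=(1-\beta)\sum_{j\ge0}\beta^jz_{k-j}.$$

On $\ell^2$ these operators commute, $\|\mathcal L\|\le1$, and

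$$\begin{gathered}T\nabla\mathcal L=I-\mathcal L,\qquad\langle\nabla Z,Z'\rangle=-\langle Z,\partial Z'\rangle,\\ \langle\partial Z,Z'\rangle+\langle Z,\partial Z'\rangle=-h\langle\partial Z,\partial Z'\rangle.\end{gathered}\tag{8}$$

If $\nabla z\in\ell^2$, we call $Z=\mathcal L\nabla z$ the *transform* of $z$.

**Lemma 4.** *Let $Z,Z'$ be the transforms of $z,z'$. Then:*

*(a) $\langle\nabla z,\nabla z'\rangle=\langle Z,Z'\rangle+T_1\langle\partial Z,\partial Z'\rangle$.*

*(b) Up to a positive factor depending only on $h$ and $T$, $\langle Z,Z'\rangle$ equals*
$$\sum_{j\ge1}\beta^j\sum_k(z_k-z_{k-j})\cdot(z'_k-z'_{k-j}).$$

**Proof.** For (a), expand $\nabla z=Z+T\nabla Z$ and use (8). For (b), note that $Z$ and $(z_k-z_{k-j})_k$ are obtained from $\nabla z$ by the Fourier multipliers $(1-\beta)/(1-\beta\zeta)$ and $h(1-\zeta^j)/(1-\zeta)$, where $|\zeta|=1$. Now apply Parseval's identity and

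$$\sum_{j\ge1}\beta^j|1-\zeta^j|^2=\frac{\beta(1+\beta)}{1-\beta}\,\frac{|1-\zeta|^2}{|1-\beta\zeta|^2}.\qquad\square$$

By (b), a homogeneous quadratic inequality that holds for all increments of some sequences also holds for their transforms.

## 3. The Forward–Backward–Forward Dynamical System

Consider

$$\dot x(t)+x(t)=\Phi(x(t)),\qquad x(0)=x_0.\tag{9}$$

Since $\Phi$ is Lipschitz continuous, this system has a unique global solution.

**Theorem 1.** *There are absolute constants $c_0,c_1,M>0$ with the following property. Let Assumptions 1 and 2 hold, let $x(t)$ solve (9), and put $\nu=\alpha(\mu-lL)$.*

*(a) If $0<\alpha\le c_0/L$, then*
$$|x(t)-x^*|\le M\nu^{-3/2}e^{-c_1\nu t}|x_0-x^*|\qquad(t\ge0).$$

*(b) If $0<\alpha<1/L$ and $\rho<1$ in (7), then $|x(t)-x^*|\le e^{-(1-\rho)t}|x_0-x^*|$.*

*In both cases $|\dot x(t)|$ decays with the same exponent.*

**Proof.** Lemma 2 gives $\frac12\frac d{dt}|x-x^*|^2\le-(1-\rho)|x-x^*|^2$, which proves (b). The last assertion follows from the Lipschitz continuity of $\Phi$.

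For (a), we show that for every $0<h\le1$ the Euler scheme

$$x_{k+1}=(1-h)x_k+h\Phi(x_k)\tag{10}$$

satisfies

$$|x_k-x^*|\le M\nu^{-3/2}e^{-c_1\nu hk}|x_0-x^*|.\tag{11}$$

Taking $h=t/k$ and letting $k\to\infty$ then gives (a).

*Notation.* The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only. The constant $c_0\le1/10$ will be decreased finitely many times. After rescaling $F$, we may assume $L=1$. Put

$$a=\alpha,\qquad q=\frac{l+\mu}2\in(0,1),\qquad\delta=q-l,\qquad\eta=\sqrt{1-q^2},$$
$$b=1-aq,\qquad d=a\eta,\qquad D=b^2+d^2=1-2aq+a^2,$$
$$\kappa=1+\frac{a^2}D,\qquad K=\frac{\kappa q}a,\qquad T=\max\{K,(aq)^{-1/2}\}.$$

Then $\nu=2a\delta$ and $\delta\le\min\{q,1-q\}\le2q\eta^2$. Moreover, $q/a\le K\le2q/a$ and $aqT\le2(a+q)$.

Write $F=qI+\eta J$. Since $F$ is nonexpansive and $q$-strongly monotone, the increments $u=x-x'$ and $w=Jx-Jx'$ satisfy

$$\eta(|u|^2-|w|^2)\ge2q\,u\cdot w\ge0.\tag{12}$$

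In particular, $J$ is monotone and nonexpansive.

For $k\ge0$, let $y_k$ be the projection in (3) at $x_k$, and put

$$w_k=Jx_k,\qquad n_k=bx_k-dw_k-y_k,\qquad r_k=x_k-y_k,\qquad g_k=w_k-Jy_k.$$

Then $n_k$ is normal to $C(x_k)$ at $y_k$. Extend $x,y,w,n$ to $k<0$ by their values at $0$, and extend $r,g$ by zero. On all of $\mathbb Z$,

$$u:=\partial x=-br+dg,\qquad|g_k|\le|r_k|\le2|u_k|,\qquad|\partial w_k|\le|u_k|,\qquad|\partial y_k|\le3|u_k|.$$

In Steps 1–5 we assume that $x_k\to x^*$ at some geometric rate. Step 6 removes this assumption.

Let $X,Y,W,N,R,G$ be the transforms of $x,y,w,n,r,g$, so that $\partial X=-bR+dG$. Put

$$A=\langle X,W\rangle,\qquad B=\|X\|^2-\|W\|^2,\qquad\Omega=\langle\partial X,W\rangle,$$
$$U=\|\partial X\|^2,\qquad V=\langle\partial X,\partial W\rangle,\qquad S=U+\frac{A+B}{T_1}.$$

By (12) and Lemma 4(b), $\eta B\ge2qA\ge0$. By (12) and Lemma 4(a),

$$\eta\big(B+T_1(U-\|\partial W\|^2)\big)\ge2q(A+T_1V)\ge0.$$

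Hence $\|\partial W\|^2\le S$ and $2qV\le\eta S$. Since also $|V|\le S$ and $q+\eta\ge1$, we have

$$B\ge2qA\ge0,\qquad\|\partial W\|^2\le S,\qquad V\le2\eta S.\tag{13}$$

*Step 1: the second forward step is almost linear.* Let $z=x+iw$ and $Z=X+iW$. Because $\partial x=-br+dg$, there is an $E$-valued sequence $\xi$, vanishing for $k<0$, such that

$$r+ig=-\frac{\partial z}{b+id}+(d+ib)\xi.$$

Let $m=\lceil2/h\rceil$, so that $2\le mh<3$. Put $\mathcal Mz_k=\frac1m\sum_{j=0}^{m-1}z_{k+j}$ and $f=(I-\mathcal M)\partial z$. For $k\ge0$, apply Lemma 3 to $x_k,x_{k+m},y_k$ with

$$\lambda=\frac2{mh(b+id)}-1,\qquad|\lambda|_1\le\tfrac13+O(a)\le1.$$

Here $\zeta=\frac{mh}2\mathcal M\partial z_k$ and $s+it=f_k/(b+id)-(d+ib)\xi_k$. Since $b-3d\ge1/2$, we obtain

$$|\xi_k|^2\lesssim|f_k|^2+Q(\mathcal M\partial z_k).$$

This also holds for $k<0$, where the right side is nonnegative.

We sum over $k$. We have $\|\partial Z\|^2\le2S$, and any two of the $m$ shifts of $Z$ occurring in $\mathcal MZ$ differ in norm by at most $3\|\partial Z\|$. Since $\nabla z=Z+T\nabla Z$, it follows that $\|f\|\le(3+2T)\|\partial Z\|$. With $\mathbf Q(Z)=h\sum_kQ(Z_k)$, Lemma 4(a) gives

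$$\mathbf Q(\mathcal M\partial z)=\mathbf Q(\mathcal MZ)+O(T_1S).$$

Furthermore,

$$\mathbf Q(\mathcal MZ)=\mathbf Q(Z)-\frac1{2m^2}\sum_{j,j'=0}^{m-1}\mathbf Q(Z_{\cdot+j}-Z_{\cdot+j'})=B+2A+O(S).$$

Thus $\|\xi\|\lesssim T\sqrt S$. The transform $\Xi=\nabla\mathcal L\xi=(\xi-\mathcal L\xi)/T$ therefore has norm $O(\sqrt S)$, and

$$\begin{gathered}R=R^0+d\,\Xi,\qquad G=G^0+b\,\Xi,\qquad\|R\|+\|G\|\lesssim\sqrt S,\\ R^0=-\frac{b\,\partial X+d\,\partial W}D,\qquad G^0=-\frac{b\,\partial W-d\,\partial X}D.\end{gathered}\tag{14}$$

*Step 2: an inequality from the constraint sets.* We use Young's inequality in the form $l|n||x|\le\frac q{2a}|n|^2+\frac{al}2|x|^2$. By (6) and Lemma 4(b),

$$\langle N,Y\rangle+\frac q{2a}\|N\|^2+\frac{al}2\|X\|^2\ge0.\tag{15}$$

Next let $\bar n=\mathcal Ln$. For $k\ge0$, $\bar n_k$ is a convex combination of $n_0,\dots,n_k$. Also

$$\bar n_k=\beta\bar n_{k-1}+(1-\beta)n_k,\qquad n_k-\bar n_{k-1}=(T+h)N_k.$$

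The numbers $\Gamma_k=\sigma_{x_k}(\bar n_k)-\bar n_k\cdot y_k$ are finite and nonnegative, and $\Gamma_0=0$. The function $v\mapsto\sigma_{x_k}(v)-v\cdot y_k$ is convex, nonnegative, and zero at $n_k$. Hence $\Gamma_k\le\sigma_{x_k}(\bar n_{k-1})-\bar n_{k-1}\cdot y_k$.

Since $\sigma_{x_k}(n_k)-\sigma_{x_{k-1}}(n_k)\le n_k\cdot(y_k-y_{k-1})$, Lemma 1 yields

$$\Gamma_k-\Gamma_{k-1}\le(n_k-\bar n_{k-1})\cdot(y_k-y_{k-1})+l|n_k-\bar n_{k-1}|\,|x_k-x_{k-1}|.$$

Summing over $k$ and using Young's inequality and Lemma 4(a), we get

$$\langle N,Y+T\nabla Y\rangle+\frac q{2a}\|N\|^2+\frac{al}2\big(\|X\|^2+T_1U\big)\ge0.$$

Multiply this by $K/T$, multiply (15) by $1-K/T$, and add:

$$\langle N,Y+K\nabla Y\rangle+\frac q{2a}\|N\|^2+\frac{al}2\big(\|X\|^2+K(T+h)U\big)\ge0.\tag{16}$$

*Step 3: boundary terms.* For $v\in E$, let $\mathcal E[v]_k=\beta^kv/(T+h)$ for $k\ge0$ and $\mathcal E[v]_k=0$ otherwise. Then

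$$Y=\tilde Y+\mathcal E[r_0],\qquad N=\tilde N-\mathcal E[r_0],$$

where $\tilde Y=X-R$ and $\tilde N=R-aqX-dW$. The transform of $(Jy_k)$ is $W-G+\mathcal E[g_0]$.

Write $\Pi$ for an expression of the form

$$\Pi=|u_0|\Big(|u_0|+\sum_{j\ge0}\pi_j|u_j|\Big),\qquad0\le\pi_j\le h,\quad\sum_j\pi_j\le1,$$

whose weights depend only on $a,q,h$. A sum of boundedly many such expressions is again $O(\Pi)$, by averaging the weights.

Let $v,v'\in\{r_0,g_0\}$. We claim that the scalar product of $\mathcal E[v]$ with any fixed shift of

$$X,\quad W,\quad T\partial X,\quad T\partial W,\quad T\partial Y,\quad TR,\quad TG,\quad T\mathcal E[v']$$

is $O(\Pi)$. Indeed, $h\mathcal E[v]_k=(1-\beta)\beta^kv$ and $1-\beta\le h$. The last sequence is pointwise $O(|u_0|)$. By $T\nabla\mathcal L=I-\mathcal L$, each of the others is pointwise bounded by an absolute constant times the convolution of $(|u_k|)$ with a fixed probability kernel. This proves the claim.

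By (8) and $N=bX-dW-Y$,

$$-\langle N,\nabla Y\rangle=\frac h2\|\partial Y\|^2+\langle b\,\partial X-d\,\partial W,Y\rangle.$$

Insert this into (16) and replace $N,Y$ by $\tilde N,\tilde Y$. Since $q/a\le K\le T$, the claim directly bounds every resulting error except

$$hK\big(\|\partial Y\|^2-\|\partial\tilde Y\|^2\big)=2\langle K\partial Y,h\,\partial\mathcal E[r_0]\rangle-hK\|\partial\mathcal E[r_0]\|^2.$$

This is also $O(\Pi)$: the sequence $h\,\partial\mathcal E[r_0]$ is a difference of two shifts of $\mathcal E[r_0]$, and $hT_1\|\partial\mathcal E[r_0]\|^2\le|r_0|^2$ by Lemma 4(a). Using $l=q-\delta$, we arrive at

$$\frac{a\delta}2\|X\|^2+\Sigma\le O(\Pi),\tag{17}$$

where

$$\begin{aligned}\Sigma={}&-\langle\tilde N,\tilde Y\rangle-\frac q{2a}\|\tilde N\|^2-\frac{aq}2\|X\|^2\\&+\frac{hK}2\|\partial\tilde Y\|^2+K\langle b\,\partial X-d\,\partial W,\tilde Y\rangle-\frac{aq}2K(T+h)U.\end{aligned}$$

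Similarly, the monotonicity of $J$ along $(y_k)$ and Lemma 4(b) give $\langle X-R,W-G\rangle\ge-O(\Pi)$. By (8),

$$\langle R^0,W\rangle+\langle X,G^0\rangle=\frac hD\Big(bV+\frac d2\big(\|\partial W\|^2-U\big)\Big)=O(S).$$

Together with (14), this yields

$$A\ge\langle\Xi,bX+dW\rangle-O(S+\Pi).\tag{18}$$

*Step 4: a lower bound for $\Sigma$.* Put $H=(\eta^2+aq)X+(a-q)\eta W$. Expand $\Sigma$, using $\langle\partial X,X\rangle=-hU/2$ and $\langle\partial W,X\rangle=-\Omega-hV$. This gives $\Sigma=I_1+I_2+I_3+I_4$ with

$$\begin{aligned}
I_1&=a\eta^3A+\tfrac12aq\eta^2B-d\langle\Xi,H\rangle,\\
I_2&=-\langle R^0,H\rangle+Kd(\Omega+hV),\\
I_3&=\Big(1-\frac q{2a}\Big)\|R\|^2-K\langle b\,\partial X-d\,\partial W,R\rangle-\tfrac12aqKTU,\\
I_4&=\tfrac12hK\big(\|\partial\tilde Y\|^2-U\big).
\end{aligned}$$

We estimate these terms up to errors of size

$$\mathcal N=(a+q)\big(\eta^2S+a\eta\sqrt{US}\big).$$

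In $I_1$, apply (18) to the part $(1-q)a\eta^3A$ of the first summand:

$$I_1\ge aq\eta^2(\eta A+B/2)-d\langle\Xi,p_1X+\eta p_2W\rangle-O(\mathcal N+\Pi),$$

where $p_1=aq+q\eta^2(1+a-aq)$ and $p_2=-q+aq(1+q-q^2)$. Summation by parts and Step 1 give

$$d\,|\langle\Xi,p_1X+\eta p_2W\rangle|\le d\,\|\xi\|\,\|p_1\partial X+\eta p_2\partial W\|\lesssim aqT\big(\eta^2S+a\eta\sqrt{US}\big)\lesssim\mathcal N.$$

By (13), $\eta A+B/2\ge(A+B)/4$. Hence

$$I_1\ge\tfrac14aq\eta^2(A+B)-O(\mathcal N+\Pi).$$

In $I_2$, the coefficient of $\Omega$ is

$$\frac\eta D\big(b(a-q)-a(\eta^2+aq)\big)+Kd=-\frac{q\eta(D+a^2)}D+\kappa q\eta=0.$$

This cancellation is the reason for the choice of $K$. What remains is

$$I_2=-\frac{hb(\eta^2+aq)}{2D}U+dh\Big(K-\frac{\eta^2+aq}D\Big)V-\frac{hd\eta(a-q)}{2D}\|\partial W\|^2,$$

and the last term is $O(\mathcal N)$.

In $I_3$, substitute $R=(dG-\partial X)/b$:

$$\begin{aligned}I_3={}&\Big[\frac1{b^2}\Big(1-\frac q{2a}\Big)+K-\frac{aq}2KT\Big]U-\frac{Kd}bV\\&-\frac d{b^2}\Big(2-\frac qa+Kb^2\Big)\langle\partial X,G\rangle+O\big(d^2(1+q/a)S\big).\end{aligned}$$

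Since $2-q/a+Kb^2=2\eta^2+O(a)$, the second line is $O(\mathcal N)$.

The total coefficient of $V$ in $I_2+I_3$ is

$$-d\big[K(1/b-h)+h(\eta^2+aq)/D\big].$$

It is nonpositive and of size $O(\eta(a+q))$. By (13), the terms in $V$ contribute at least $-O(\mathcal N)$.

For $I_4$, the relation $\partial X=-bR+dG$ and (8) give

$$I_4=\tfrac12hK\big((1-bh)\|\partial R\|^2-2d\langle G,\partial R\rangle\big).$$

Since $1-bh\ge aq$, completing the square gives $I_4\ge-O(\eta^2S)$. Since $h\|\partial R\|\le2\|R\|$, we also have $I_4\ge-O(q\eta S)$. As $\min\{\eta^2,q\eta\}\le2q\eta^2$, it follows that $I_4\ge-O(\mathcal N)$.

It remains to bound the total coefficient $\omega$ of $U$ in $I_2+I_3$. We use $hb/D\le1/b$ and the identities

$$K-\frac{aq}2K^2=\frac q{2a}\Big(1+\eta^2\kappa^2-\frac{a^4}{D^2}\Big),$$
$$\frac1{b^2}\Big(1-\frac q{2a}\Big)+\frac q{2a}-\frac{\eta^2+aq}{2b}=\frac{\eta^2+a^2q^2}{2b^2}.$$

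Together with $\eta^2+a^2q^2\ge(\eta^2+a^2)/2$, they give

$$\omega\ge\frac{\eta^2+a^2}4+\frac{q\eta^2}{2a}-O(a^3)-\frac{aq}2K(T-K).$$

If $T>K$, then $q^3<a$. In that case $\eta^2\ge1/2$ and $\frac{aq}2KT\le\sqrt a\,(q/a)$. So, for small $c_0$, we always have $\omega\ge\frac18(\eta^2(1+q/a)+a^2)$. We have proved that

$$\Sigma\ge\tfrac18\mathcal D-O(\mathcal N+\Pi),\qquad\mathcal D=\big(\eta^2(1+q/a)+a^2\big)U+aq\eta^2(A+B).$$

Let $\Lambda=\max\{1,q^3/a\}$. Then $\Lambda\le\min\{1+q/a,\;aqT_1\}$, so $\mathcal D\ge\Lambda\eta^2S+a^2U$. Consequently,

$$\mathcal N\le2(a+q)\Lambda^{-1/3}\mathcal D\le4a^{1/3}\mathcal D.$$

For small $c_0$ the error $\mathcal N$ is absorbed, and (17) gives $a\delta\|X\|^2+\mathcal D\lesssim\Pi$. Finally, $\delta\le2q\eta^2$ implies

$$a\delta T_1\le2\delta\max\{4q^2/a,\;1/q\}\lesssim\eta^2(1+q/a).$$

Since $\|u\|^2=\|X\|^2+T_1U$, we conclude that

$$\nu\|u\|^2\lesssim|u_0|\Big(|u_0|+\sum_{j\ge0}\pi_j|u_j|\Big).\tag{19}$$

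*Step 5: the rate.* We have $\sum\pi_j|u_j|\le(\sum\pi_j|u_j|^2)^{1/2}\le\|u\|$. Hence (19) has two consequences:

$$\|u\|\lesssim\frac{|u_0|}\nu,\qquad\gamma\|u\|^2\le\sum_{j\ge0}\pi'_j|u_j|^2.$$

Here $\gamma=2c_1\nu\le1$ with $c_1$ absolute, and $\pi'$ is a probability vector depending only on $a,q,h$.

Let $\tau_k=h\sum_{j\ge k}|u_j|^2$ and $\tilde\tau_k=\sum_j\pi'_j\tau_{k+j}\le\tau_k$. The second consequence, applied to the trajectory starting at $x_k$, gives

$$\tilde\tau_k-\tilde\tau_{k+1}\ge\gamma h\tau_k.$$

Thus $\tilde\tau_k\le e^{-\gamma hk}\tau_0$. Summing the same inequality over $k_0=\lceil1/(\gamma h)\rceil$ consecutive indices gives $\tau_{k+k_0}\le\tilde\tau_k$. Hence $\tau_k\le e^{2-\gamma hk}\tau_0$ for all $k\ge0$. By the Cauchy–Schwarz inequality on blocks of length $k_0$,

$$|x_k-x^*|\le h\sum_{j\ge k}|u_j|\le\sum_{j\ge0}\sqrt{hk_0\,\tau_{k+jk_0}}\lesssim\nu^{-3/2}e^{-c_1\nu hk}|u_0|.$$

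Since $|u_0|\lesssim|x_0-x^*|$, this is (11).

*Step 6: removing the convergence assumption.* For $0\le t\le1$, let $C^t(x)=C(x^*+t(x-x^*))$. These mappings satisfy Assumption 2 with the same $l$, and the corresponding QVIs all have the solution $x^*$. Let $\Psi_t$ be the iteration map (10) for $C^t$. The maps $\Psi_t$ are uniformly Lipschitz continuous, fix $x^*$, and satisfy

$$|\Psi_t(x)-\Psi_{t'}(x)|\le2|t-t'|\,|x-x^*|.$$

For $t=0$, Lemma 2 with $l=0$ shows that all trajectories converge geometrically. By Steps 1–5, they satisfy (11).

Choose $k_1$ so that the factor in (11) is at most $1/4$ for $k=k_1$. There is an $\epsilon>0$ such that $|t-t'|\le\epsilon$ implies

$$|\Psi_t^{k_1}(x)-\Psi_{t'}^{k_1}(x)|\le\tfrac14|x-x^*|\qquad\forall x\in E.$$

Suppose that (11) holds for all trajectories of $\Psi_t$, and let $|t-t'|\le\epsilon$. Then $\Psi_{t'}^{k_1}$ at least halves the distance to $x^*$. All trajectories of $\Psi_{t'}$ therefore converge geometrically, and Steps 1–5 give (11) for them with the same constants. After finitely many repetitions we reach $t=1$. □

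**Remark 1.** Part (b) recovers the rate (4) whenever $\rho_0<1$ and one of the following holds:

- $\alpha L\le1/2$, which the hypotheses of [10, Theorem 1] imply;
- $\alpha L\le1/\sqrt2$ and $F$ satisfies (5).

To see this, write here $a=\alpha L$, $q=\mu/L$ and $l_0=aq/(1+q)\le s/2$. Since $\rho_0<1$ forces $l<l_0$, it suffices to show that $\rho^2\le1+l-l_0$ on $[0,l_0]$. By convexity in $l$, only the endpoints need checking. There the inequality reads

$$p+s\le2(1+q)p,\qquad2\chi(p+s)+l_0\le2(1+q)p.$$

The first holds because $p\ge1/2$ and $s\le\sqrt2q$. For the second, note that $2(\theta-aq)(p+s)=s(2-p-s)\ge0$.

If $a\le1/2$, use $\chi\le\theta-aq+a$, $p\ge3/4$, $s\le q$ and $s(11/4-s)\le3/4+3s/2$.

If (5) holds, then $F-\frac{L+\mu}2I$ is $\frac{L-\mu}2$-Lipschitz, so $\chi\le\max\{\theta-aq,\;a-\theta\}$. In either case the left side is at most $2p$.

Thus $\rho\le\rho_0$ and $1-\rho\ge(1-\rho_0^2)/2$.

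## 4. The Forward–Backward–Forward Algorithm

Discretizing (9) with time steps $h_k$ gives the following method. The choice $h_k\equiv1$ is Tseng's algorithm. Convergence with other relaxation parameters was left open in [10, Remark 2].

**Algorithm 1.** *Relaxed forward–backward–forward algorithm*

- **Initialization:** Take $x_0\in E$, $\alpha>0$ and numbers $h_k\in(0,1]$. Start with $k=0$.
- **Step 1:** $y_k=P_{C(x_k)}(x_k-\alpha F(x_k))$.
- **Step 2:** $x_{k+1}=(1-h_k)x_k+h_k\big(y_k+\alpha(F(x_k)-F(y_k))\big)$. Increase $k$ by one and repeat from Step 1.

If $h_k\equiv h$, this is the scheme (10), for which (11) was proved for every $h\in(0,1]$. For variable $h_k$ and $\alpha<1/L$, Lemma 2 and the triangle inequality give

$$|x_{k+1}-x^*|\le\big(1-(1-\rho)h_k\big)|x_k-x^*|.$$

We have therefore established the following result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $(x_k)$ be generated by Algorithm 1, and let $c_0,c_1,M,\nu$ be as in Theorem 1.*

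*(a) If $0<\alpha\le c_0/L$ and $h_k\equiv h\in(0,1]$, then*
$$|x_k-x^*|\le M\nu^{-3/2}e^{-c_1\nu hk}|x_0-x^*|.$$

*(b) If $0<\alpha<1/L$ and $\rho<1$ in (7), then*
$$|x_k-x^*|\le|x_0-x^*|\prod_{j<k}\big(1-(1-\rho)h_j\big).$$
*In this case $x_k\to x^*$ whenever $\sum_kh_k=\infty$.*

**Remark 2.** Take $\alpha=c_0/L$ and $h=1$, so that $\nu=c_0/\mathcal K$. For $0<\varepsilon<1$, part (a) gives $|x_k-x^*|\le\varepsilon|x_0-x^*|$ after

$$O\Big(\frac L{\mu-lL}\log\frac{2L}{(\mu-lL)\varepsilon}\Big)$$

iterations. Each iteration uses one projection and two values of $F$.

## 5. Examples

The following examples are computed exactly. Let $E=\mathbb R^2=\mathbb C$ and $0<\mu<1$, and put

$$\eta=\sqrt{1-\mu^2},\qquad\lambda=\mu+i\eta,\qquad F(x)=\lambda x.$$

Assumption 1 holds with $L=1$. Inequality (5) fails, since it would give $1+\mu\le\mu(1+\mu)$.

**Example 1 (the threshold and the exponent).** Let $C(x)=l\lambda x+i\mathbb R$, and use the coordinates $\lambda x=\xi_1+i\xi_2$. In (3),

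$$x-y=(\mu-l)\xi_1+\eta\xi_2+i\alpha\xi_2,\qquad x-\Phi(x)=(1-\alpha\lambda)(x-y).$$

If $l=\mu$, every point of the line $\xi_2=0$ solves (1). This recovers the known sharpness of the condition $l<\mu/L$ [4].

Now let $l<\mu\le1/2$ and $\alpha\le1/10$. The linear map $I-\Phi$ has determinant $|1-\alpha\lambda|^2\nu\le1.01\nu\le0.051$. Its trace is

$$\big(\mu+\alpha(1-2\mu^2)\big)(\mu-l+\alpha)+\eta^2(1-2\alpha\mu)\ge0.675.$$

Its eigenvalues are therefore real and positive. The smaller one is at most twice the determinant divided by the trace, hence at most $3\nu$. Along its eigenvector, the flow and the unrelaxed algorithm satisfy

$$|x(t)|\ge e^{-3\nu t}|x_0|,\qquad|x_k|\ge(1-3\nu)^k|x_0|.$$

So, for $L\ge2\mu$, the exponents in Theorems 1(a) and 2(a) are sharp up to an absolute factor.

**Example 2 (the step size).** Let $C(x)=\{l\varphi x\}$ with $|\varphi|=1$, and let $\alpha<1$. Then $\Phi$ is multiplication by $\alpha\lambda+l\varphi(1-\alpha\lambda)$. For a suitable $\varphi$, the unrelaxed algorithm diverges if $l|1-\alpha\lambda|>1-\alpha$. Likewise, for a suitable $\varphi$, the flow diverges if $l|1-\alpha\lambda|>1-\alpha\mu$.

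At $l=\mu$, these two conditions are equivalent to

$$2\alpha\mu^2>(1+\mu)(1-\alpha)^2\qquad\text{and}\qquad2\alpha\mu>1,$$

respectively. Being strict, they persist for $l$ slightly below $\mu$. Letting $\mu\to1$, we see that the constant $c_0$ cannot exceed $(3-\sqrt5)/2$ for the algorithm, or $1/2$ for the flow. The classical VI range $\alpha<1/L$ therefore does not carry over to all $l<\mu/L$.

## 6. Conclusions

For strongly monotone Lipschitz QVIs satisfying (2), the FBF flow and algorithm converge on the whole range $l<\mu/L$ for every step size up to $c_0/L$. Their exponent is at least a constant multiple of $\alpha(\mu-lL)$, and this order is attained when $L\ge2\mu$.

Two questions remain open. The first is the best value of $c_0$: the proof gives only a small constant, and Example 2 gives upper bounds. The second is whether variable relaxation parameters are admissible on the whole range. We have treated them only under the explicit condition $\rho<1$.

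## Abbreviations

FBF: forward–backward–forward. QVI: quasi-variational inequality. VI: variational inequality.
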